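# A Short Proof of Privacy for the Centered Exponential Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

The centered exponential mechanism of Moataz and Ramon releases a quantile using three privacy budgets, $\epsilon$, $\epsilon_\mu$ and $\epsilon_a$. Their main theorem states that it satisfies pure differential privacy with parameter $\epsilon+\epsilon_\mu+\epsilon_a$. We give a short, self-contained proof. It rests on one identity: the weight of the mechanism is a multiple of an ordinary rank weight, plus a nonnegative term whose integral does not depend on the data. The proof yields the smaller parameter $\epsilon+\epsilon_\mu+\epsilon_a/2$, which is sharp. Like the original argument, it needs a common output range for adjacent datasets. We show that pure privacy is false without this condition, and prove an approximate guarantee for that case.

## 1 Introduction

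Quantiles are among the statistics most often published from sensitive data, and differential privacy [DMNS06] limits what such a release reveals about any one record. The usual private quantile algorithm applies the exponential mechanism [MT07, Smi11]: it chooses a gap between consecutive observations and returns a uniform point of that gap. The sample quantile is an endpoint of the best gap, so even this gap produces a biased answer.

Moataz and Ramon [MR] remove this conditional bias with the centered exponential mechanism (CEXP). It spreads the observations apart and surrounds each with an interval of length $2\omega$. The weight of the interval around the quantile is multiplied by $e^{\epsilon_\mu}$, and the weights of the remaining gaps by $e^{-\epsilon_a/2}$. Their main result, [MR, Theorem 4.4], bounds the privacy loss by $\epsilon+\epsilon_\mu+\epsilon_a$. Their Gaussian and Laplace variants rely on its proof.

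The difficulty lies in the normalizing constant. The standard analysis of the exponential mechanism charges every change of weight twice, and gives only $\epsilon+2\epsilon_\mu+\epsilon_a$. The proof in [MR] first establishes four families of inequalities by induction, with two cases each. It then lists the intervals in which an output can fall. Finally, it subdivides the union of the best intervals of the two datasets and compares the normalizing constants piece by piece.

No such comparison is needed. If $v$ is the ordinary rank weight of the spread data, the normalizing constant is exactly

$$Z=e^{-\epsilon_a/2}\int v+K,$$

where $K\ge0$ is the same for every dataset. The positions of the centered intervals, and the way they overlap across datasets, do not affect $K$.

The contributions of this note are:

- A proof of the privacy theorem from this identity and one interlacing inequality, with no subdivision, no case analysis of intervals and no outside result (Theorem 4.4).
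- The sharp parameter $\epsilon+\epsilon_\mu+\epsilon_a/2$, and a corresponding saving for the Gaussian and Laplace variants (Example 4.5, Theorem 4.7).
- A correction concerning the range. The statement in [MR] samples from a range $\mathcal R_X$ that depends on the data, while its proof works on one fixed range $\mathcal R$. The theorem is true on the fixed range. On $\mathcal R_X$, it holds exactly for those adjacent pairs whose ranges agree (Theorem 5.1).

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 states the privacy guarantees, Section 5 treats other ranges, and Section 6 concludes. The complete proof of the main theorem is Appendix A.1.

## 2 Preliminaries

Fix a sample size $n\ge1$, a level $q\in(0,1)$, bounds $a<b$, a half-width $\omega>0$ and budgets $\epsilon,\epsilon_\mu,\epsilon_a\ge0$. We write:

- $m=n+2$ and $r=\lceil qn\rceil+1$, so that $1<r<m$;
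- $\lambda=e^{\epsilon/2}\ge1$ and $\alpha=e^{-\epsilon_a/2}\le1$;
- $\epsilon^*=\epsilon+\epsilon_\mu+\epsilon_a/2$.

**Definition 2.1 (Adjacency of Datasets).** Datasets $D,D'\in[a,b]^n$ are adjacent, written $D\sim D'$, if they differ in exactly one entry. A prime marks any object computed from $D'$.

**Definition 2.2 (Differential Privacy [DMNS06]).** A mechanism $\mathcal M$ is $(\eta,\delta)$-differentially private if

$$\mathbb P(\mathcal M(D)\in O)\le e^{\eta}\,\mathbb P(\mathcal M(D')\in O)+\delta$$

for all $D\sim D'$ and all Borel sets $O$. The case $\delta=0$ is pure $\eta$-differential privacy. It holds whenever the output densities satisfy $f\le e^\eta f'$ for all $D\sim D'$.

## 3 Related work

**Quantiles from the exponential mechanism:**

The exponential mechanism is due to McSherry and Talwar [MT07], and its quantile version appears in Smith [Smi11]. Du et al. [DFM+20, Lemmas 17 and 18] write out the rank sensitivity argument for the replacement of one record. We use that argument, and the usual separate bounds on the weight and on its integral. Alabi et al. [AMS+20] widen the best region around the median, which is an earlier way of reserving mass near the target.

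**Centered mechanisms:**

The mechanisms studied here are those of [MR], which contains the only earlier privacy proof for them that we know. Lemma 4.3 is their interlacing lemma, and the idea of an induction outward from the quantile is also theirs. We reprove it in a symmetric form that needs no cases for the maxima and minima.

**Reweighting and normalizing constants:**

It is well known that a normalizing constant independent of the data halves the cost of the exponential mechanism; see, for example, Liu [Liu16, Corollary 12]. Jiang et al. [JZL+24] analyze noise-adding mechanisms whose density is boosted on a preferred region. The proof in [MR] already uses the fixed total weight of the best interval. Our step is to subtract a multiple of the rank weight first, so that everything left over, on all the centered intervals, has fixed total weight.

## 4 Centered quantile release mechanisms

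### 4.1 Centered Exponential Mechanism - CEXP

**Definition 4.1 (Centered Exponential Mechanism [MR]).** Add $a$ and $b$ to $D$ and sort the result as $a=y_1\le\dots\le y_m=b$. Then $y_r$ is the sample quantile. Define the spread dataset $X=(x_1,\dots,x_m)$ by

$$x_i=\begin{cases}\min(y_i,\ x_{i+1}-2\omega)&\text{if } i<r,\\ y_r&\text{if } i=r,\\ \max(y_i,\ x_{i-1}+2\omega)&\text{if } i>r.\end{cases}\tag{1}$$

Consecutive points are at least $2\omega$ apart. The real line is therefore partitioned into the *centered intervals* and the possibly empty *gaps*,

$$I_{2i-1}=[x_i-\omega,\ x_i+\omega)\quad(1\le i\le m),\qquad I_{2i}=[x_i+\omega,\ x_{i+1}-\omega)\quad(1\le i<m),$$

together with the outer gaps $I_0=(-\infty,x_1-\omega)$ and $I_{2m}=[x_m+\omega,\infty)$. The weight of an output $o$ is

$$u(o)=\begin{cases}e^{\epsilon_\mu}&\text{if } o\in I_{2r-1},\\ \lambda^{-|i-r|}&\text{if } o\in I_{2i-1},\ i\ne r,\\ \alpha\lambda^{-|i-r|}&\text{if } o\in I_{2i}.\end{cases}$$

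CEXP on a bounded interval $\mathcal R$ samples a point of $\mathcal R$ with density $f=u/Z$, where $Z=\int_{\mathcal R}u$. We write $\mathcal R_X=[x_1-\omega,\ x_m+\omega)$ for the union of $I_1,\dots,I_{2m-1}$.

**Remark 4.2.** In [MR], $\mathcal R$ is a fixed interval that is asserted to contain every $\mathcal R_X$, and the proof treats $u$ as defined on all of $\mathcal R$. The outer gaps make this explicit, using the same formula as the other gaps. By (1), $x_1\ge a-2(r-1)\omega$ and $x_m\le b+2(m-r)\omega$, so one interval containing every $\mathcal R_X$ is

$$\mathcal R_*=[a-(2r-1)\omega,\ b+(2m-2r+1)\omega].$$

The endpoints printed in [MR] give an interval too short for this inclusion. Section 5 treats shorter intervals, as well as sampling from $\mathcal R_X$ itself.

**Lemma 4.3 (Interlacing).** *If $D\sim D'$, then $x_i\le x'_{i+1}$ for $1\le i<m$.*

**Theorem 4.4 (CEXP DP Guarantees).** *Let $D\sim D'$, and run CEXP on a bounded interval $\mathcal R\supseteq\mathcal R_X\cup\mathcal R_{X'}$. Then $f\le e^{\epsilon^*}f'$.*

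*In particular, on any fixed range containing every $\mathcal R_X$, CEXP satisfies pure differential privacy with parameter $\epsilon+\epsilon_\mu+\epsilon_a/2$, and hence with parameter $\epsilon+\epsilon_\mu+\epsilon_a$.*

Both proofs are in Appendix A.1. Interlacing shows that the rank weight changes by a factor of at most $\lambda$. By the identity in the introduction, the same is true of $Z$. The boost $e^{\epsilon_\mu}$ and the attenuation $\alpha$ are therefore each paid for only once.

**Example 4.5 (Sharpness).** Suppose $s=\lceil qn\rceil<n$. Take $a=0$, a large $b$, and the range $\mathcal R_*$. Let $D$ consist of $s-1$ copies of $0$, one copy of $2\omega$, and $n-s$ copies of $4\omega$. Obtain $D'$ by replacing $2\omega$ with $b$.

Then $x_r=2\omega$, $x'_{r-1}=0$ and $x'_r=4\omega$. So $I_{2r-1}=I'_{2r-2}=[\omega,3\omega)$, and on this interval $u/u'=e^{\epsilon_\mu}\lambda/\alpha$.

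Now let $b\to\infty$. Apart from a set of bounded length, the range consists of the single gap $I_{2(m-1)}$ for $D$, and of $I'_{2(m-2)}$ for $D'$. Since $r\le m-2$,

$$Z=\alpha\lambda^{-(m-1-r)}\,b+O(1),\qquad Z'=\alpha\lambda^{-(m-2-r)}\,b+O(1).$$

Thus $f/f'\to e^{\epsilon_\mu}\lambda^2/\alpha=e^{\epsilon^*}$ on $[\omega,3\omega)$. No parameter smaller than $\epsilon^*$ is valid for all $a<b$.

### 4.2 Gaussian and Laplace Exponential Mechanisms - GEXP and LEXP

**Definition 4.6 (GEXP and LEXP [MR]).** Fix a bounded interval containing every $\mathcal R_X$. Select one of the intervals $I_k$ with the same probabilities as CEXP, and sample gaps uniformly as before. Within $I_{2i-1}$, use the density

$$\frac{e^{-\phi(o-x_i)}}{W},\qquad W=\int_{-\omega}^{\omega}e^{-\phi(t)}\,dt.$$

Here $\phi(t)=t^2/(2\sigma^2)$ for GEXP and $\phi(t)=|t|/\sigma$ for LEXP, with $\sigma>0$.

**Theorem 4.7 (GEXP and LEXP DP Guarantees).** *Both mechanisms satisfy pure differential privacy with parameter*

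$$\epsilon+\epsilon_\mu+\max\left(\frac{\epsilon_a}{2}+\log\frac{2\omega}{W},\ \phi(\omega)\right).$$

The proof is in Appendix A.2. The bounds in [MR, Theorem 4.7 and Appendix A.3.1] are maxima of four terms. The parameter above is the maximum of their first two terms, reduced by $\epsilon_a/2$, so it implies both bounds.

## 5 Choice of the output range

Read literally, the statement of [MR, Theorem 4.4] normalizes $u$ on $\mathcal R_X$. In that form it is false, because the support can reveal the dataset. The next theorem shows that this is the only obstruction.

**Theorem 5.1 (Guarantees on the Data-Dependent Range).** *Let $M$ be the law with density proportional to $u$ on $\mathcal R_X$.*

1. *If $D\sim D'$ and $\mathcal R_X=\mathcal R_{X'}$, then $M\le e^{\epsilon^*}M'$ and $M'\le e^{\epsilon^*}M$.*
2. *If $\mathcal R_X\ne\mathcal R_{X'}$, no finite parameter in place of $\epsilon^*$ makes both inequalities true. Such an adjacent pair exists for every choice of the parameters in Section 2.*
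3. *Sampling from $M$ is $(\epsilon^*,\delta)$-differentially private with*

$$\delta=e^{-\epsilon_\mu}\left(e^{-\epsilon(r-1)/2}+e^{-\epsilon(m-r)/2}\right).$$

For fixed $q$ and $\epsilon>0$, this $\delta$ is exponentially small in $n$.

To obtain outputs in a shorter fixed interval, one can run CEXP on $\mathcal R_*$ and clip the result. This is post-processing, so it preserves the parameter $\epsilon^*$. One can also normalize directly on the shorter interval.

**Lemma 5.2 (Shorter Fixed Ranges).** *On any fixed bounded interval containing $[a-\omega,b+\omega]$, CEXP satisfies pure $(\epsilon+\epsilon_\mu+\epsilon_a)$-differential privacy.*

This covers the interval $[a-(\lceil qn\rceil-1)\omega,\ b+(n-\lceil qn\rceil-1)\omega]$ printed in [MR] whenever $2\le\lceil qn\rceil\le n-2$. Both results are proved in Appendix B.

## 6 Conclusion

The privacy of CEXP follows from two facts: spreading the data preserves interlacing, and centering adds the same total weight for every dataset. Together they give the bound of Moataz and Ramon with half the cost for attenuation. A fixed output range gives pure privacy, while the range $\mathcal R_X$ gives only approximate privacy. The randomized-data mechanism, the consistency bounds and the fully unbiased mechanism of [MR] are separate results and are not treated here.

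# Appendix

## A Centered quantile release mechanisms

### A.1 Centered Exponential Mechanism - CEXP

#### A.1.1 Proof of Lemma 4.3

**Lemma.** *If $D\sim D'$, then $x_i\le x'_{i+1}$ for $1\le i<m$.*

*Proof.* At least $i+1$ entries of $y'$ are at most $y'_{i+1}$, so at least $i$ entries of $y$ are too. Hence $y_i\le y'_{i+1}$.

For $i\in\{r-1,r\}$, (1) now gives $x_i\le y_i\le y'_{i+1}\le x'_{i+1}$. Induct outward from these two indices:

$$\begin{aligned}x_i&=\max(y_i,\ x_{i-1}+2\omega)\le\max(y'_{i+1},\ x'_i+2\omega)=x'_{i+1}&&(i>r),\\ x_i&=\min(y_i,\ x_{i+1}-2\omega)\le\min(y'_{i+1},\ x'_{i+2}-2\omega)=x'_{i+1}&&(i<r-1).\end{aligned}$$

□

#### A.1.2 Proof of Theorem 4.4

**Theorem.** *If $D\sim D'$ and $\mathcal R\supseteq\mathcal R_X\cup\mathcal R_{X'}$, then $f\le e^{\epsilon^*}f'$.*

*Proof.* Define the rank and the rank weight of an output by

$$N(o)=\#\{i:\ x_i-\omega\le o\},\qquad v(o)=\lambda^{-|N(o)-r|}.$$

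By Lemma 4.3, whenever $N'(o)$ counts an index $i+1\ge2$, $N(o)$ counts $i$. So $N'\le N+1$, and by symmetry $|N-N'|\le1$. Therefore

$$v\le\lambda v',\qquad v'\le\lambda v.\tag{2}$$

Since $N=i$ on $I_{2i-1}$ and on $I_{2i}$, the definition of $u$ gives

$$\alpha v\le u\le e^{\epsilon_\mu}v.\tag{3}$$

The difference $u-\alpha v$ vanishes on the gaps. On $I_{2i-1}$ it equals a nonnegative constant that depends on $i$ but not on the data. Each $I_{2i-1}$ has length $2\omega$ and lies in $\mathcal R$. Hence $K=\int_{\mathcal R}(u-\alpha v)$ is nonnegative and is the same for $D$ and $D'$. By (2),

$$Z'=\alpha\int_{\mathcal R}v'+K\ \le\ \lambda\left(\alpha\int_{\mathcal R}v+K\right)=\lambda Z.\tag{4}$$

Combining (2), (3) and (4), on $\mathcal R$ we obtain

$$\frac f{f'}=\frac u{u'}\cdot\frac{Z'}Z\le\frac{e^{\epsilon_\mu}v}{\alpha v'}\cdot\lambda\le\frac{e^{\epsilon_\mu}\lambda^2}{\alpha}=e^{\epsilon+\epsilon_\mu+\epsilon_a/2}.$$

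□

### A.2 Gaussian and Laplace Exponential Mechanisms - GEXP and LEXP

#### A.2.1 Proof of Theorem 4.7

*Proof.* Put $p=2\omega/W\ge1$. The output density is $\tilde u/Z$, with the same $Z$ as for CEXP. Here $\tilde u=u$ on the gaps, and $\tilde u(o)=p\,e^{-\phi(o-x_i)}u(o)$ on $I_{2i-1}$.

On the centered intervals we have $v\le u\le e^{\epsilon_\mu}v$ and $0\le\phi(o-x_i)\le\phi(\omega)$. On the gaps, $u=\alpha v$. So (3) is replaced by

$$\min\left(\alpha,\ p\,e^{-\phi(\omega)}\right)v\le\tilde u\le p\,e^{\epsilon_\mu}v.$$

By (2) and (4), the ratio of the two output densities is at most $\lambda^2e^{\epsilon_\mu}\max\left(p/\alpha,\ e^{\phi(\omega)}\right)$. Its logarithm is the stated parameter. □

## B Choice of the output range

### B.1 Proof of Theorem 5.1

*Proof.* **Part 1.** Apply Theorem 4.4 with $\mathcal R=\mathcal R_X=\mathcal R_{X'}$, in both orders.

**Part 2.** If the ranges differ, some interval of positive length lies in one and is disjoint from the other. It has positive probability under one law and probability zero under the other.

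The dataset $(a,\dots,a)$ has $x_1=a-2(r-1)\omega$. The dataset $(b,\dots,b)$ has $x_1=\min(a,\ b-2(r-1)\omega)$, which is strictly larger. Passing from one to the other an entry at a time, we meet an adjacent pair with different ranges.

**Part 3.** Let $D\sim D'$. By (1) and Lemma 4.3,

$$x_m=\max(b,\ x_{m-1}+2\omega)\le x'_m+2\omega,\qquad x_1=\min(a,\ x_2-2\omega)\ge x'_1-2\omega.$$

By symmetry, $|x_1-x'_1|\le2\omega$ and $|x_m-x'_m|\le2\omega$.

Put $E=\mathcal R_X\setminus\mathcal R_{X'}$ and $E'=\mathcal R_{X'}\setminus\mathcal R_X$. Both ranges contain $[a,b]$, so $E\cup E'$ consists of two possibly empty intervals of length at most $2\omega$. One lies in $I_0\cup I_1$, where $u\le\lambda^{-(r-1)}$. The other lies in $I_{2m-1}\cup I_{2m}$, where $u\le\lambda^{-(m-r)}$.

Let $P$ and $P'$ be the laws of CEXP on the interval $\mathcal R_X\cup\mathcal R_{X'}$, so that $M=P(\cdot\mid\mathcal R_X)$ and $M'=P'(\cdot\mid\mathcal R_{X'})$. The normalizing constants of $M$ and $P$ are both at least $2\omega e^{\epsilon_\mu}$, the total weight of $I_{2r-1}$. Hence

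$$M(E)+P(E')\le\frac1{2\omega e^{\epsilon_\mu}}\int_{E\cup E'}u\le\delta.$$

For a Borel set $O$, let $A=O\cap\mathcal R_X\cap\mathcal R_{X'}$. Then $P(A)=M(A)(1-P(E'))\ge M(A)-P(E')$. Using Theorem 4.4 and $P'(A)\le M'(A)$, we get

$$M(O)\le M(A)+M(E)\le P(A)+\delta\le e^{\epsilon^*}P'(A)+\delta\le e^{\epsilon^*}M'(O)+\delta.$$

□

### B.2 Proof of Lemma 5.2

*Proof.* Inequalities (2) and (3) hold on the whole real line, so $u/u'\le e^{\epsilon_\mu}\lambda/\alpha$. Let $u_0$ be the weight with $\epsilon_\mu$ set to zero. The same inequalities give $u'_0\le(\lambda/\alpha)u_0$.

Since $x_r\in[a,b]$, the interval $I_{2r-1}$ lies in $\mathcal R$ for every dataset. Thus

$$Z=\int_{\mathcal R}u_0+2\omega(e^{\epsilon_\mu}-1),$$

and likewise for $Z'$. It follows that $Z'\le(\lambda/\alpha)Z$, and so $f/f'\le e^{\epsilon_\mu}(\lambda/\alpha)^2=e^{\epsilon+\epsilon_\mu+\epsilon_a}$. □
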